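\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{times}
\usepackage{bm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\lR}{\widetilde{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}

\title{A Short Proof of the Robust Regret Bound\\
for Online Convex Optimization with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Van Erven, Sachs, Koolen and Kot{\l}owski showed that a filter on large
  gradients protects an online convex optimization algorithm against $k$
  adversarial outliers, at an additive cost of order $k$. We give a shorter
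  proof, for the same filter and under the same assumptions. Every wrongly
  discarded round is charged to an interval, and no point lies in more than
  $k$ of these intervals. This replaces a dyadic decomposition, an induction
  and a geometric series. It also lowers the coefficient of the overhead from
  $4(k+1)$ to $4k$, which is exact in the worst case when the filtered learner
  is compared with its base algorithm. In addition, we shorten the proof of
  the companion bound for outliers defined by a quantile, using the symmetry
  of ranks.
\end{abstract}

\paragraph{keywords}
  Online convex optimization, robust regret, outliers, order statistics

\section{Introduction}

Adaptive methods for online convex optimization set their step sizes from the
gradients they observe, so one corrupted gradient of enormous length can stall
them for the rest of the run. To study this problem, \citet{vanErven2021}
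introduced the \emph{robust regret}
\[
  R_T(\bu,\cS) := \sum_{t \in \cS} \big(f_t(\bw_t) - f_t(\bu)\big),
\]
which compares the predictions $\bw_t$ with a fixed point $\bu$ only on an
unknown set $\cS$ of inlier rounds. Their main theorem concerns a filter that
hides a round from a base algorithm whenever its gradient is more than twice
as long as the $(k+1)$-th longest seen so far. If at most $k$ rounds are
outliers, then
\begin{equation}\label{eqn:intro}
  R_T(\bu,\cS) \leq B_T\big(2G(\cS)\big) + 4 D\, G(\cS)\,(k+1).
\end{equation}
Here $B_T$ is the linearized regret bound of the base algorithm, $G(\cS)$ is
the largest inlier gradient norm, and $D$ is the diameter of the domain, which
may be replaced by a smaller, comparator-dependent quantity.

The difficulty is that the filter may discard arbitrarily many inliers, whose
total gradient norm must nevertheless be $O(kG(\cS))$. The original proof
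sorts the discarded rounds into dyadic bands between $G(\cS)$ and the smallest
discarded norm, counts the rounds in each band, and unrolls an induction into
a geometric series. In Section~\ref{sec:adversarial} we avoid all of this by
looking at the interval that runs from the current $(k+1)$-th largest norm up
to the discarded norm. These intervals cover $[0,G(\cS))$ at most $k$ times,
and each accounts for at least half of its round's gradient norm. The result
is \eqref{eqn:intro}, in its comparator-dependent form, with $k$ in place of
$k+1$.

The same paper has a second upper bound, for independent and identically
distributed (i.i.d.) gradients whose outliers are those beyond a quantile.
Section~\ref{sec:quantiles} gives a short proof of that bound as well, again
with smaller constants.

\paragraph{Related Work}

The setting and both filters are due to \citet{vanErven2021}, and our two
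theorems are their Theorems~1 and~8 (in the arXiv numbering) with improved
constants. We know of no other proof of either result. From their proof of
\eqref{eqn:intro} we keep the split into passed and filtered rounds and the
bound on the passed gradients. Our overlap count uses the same pigeonhole
principle as their count within a band. The change is to apply it to
intervals, at every level at once, after which adding up lengths finishes the
proof. Summing over levels in this way is the standard layer-cake device.

The closest precedent for the interval bound is the gradient truncation of
\citet{Cutkosky2019}, whose errors are increments of a running maximum and
therefore telescope. That is the case $k=1$ of inequality \eqref{eqn:excess}
below. \citet{ZhangCutkosky2025} handle corrupted gradients on unbounded
domains with a different threshold, which doubles after $k+1$ exceedances and
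needs only constant memory. \citet{Barik2024} extend the analysis of
\citet{vanErven2021} to dynamic regret, and treat unknown $k$ for strongly
convex losses by transforming the loss. The rank symmetry that we use for
quantiles is classical, and familiar from conformal prediction
\citep{Vovk2005}.

\paragraph{Outline}

Section~\ref{sec:setting} fixes notation. Section~\ref{sec:adversarial}
contains the main proof, followed by two examples and a matching lower bound,
on which the proof does not depend. Section~\ref{sec:quantiles} treats
quantiles, with the proof in the appendix, and Section~\ref{sec:conclusion}
concludes.

\section{Setting and Notation}\label{sec:setting}

Let $\cW \subset \mathbb{R}^d$ be non-empty, compact and convex, with diameter
$D$ in a norm $\|\cdot\|$ whose dual is $\|\cdot\|_*$. In round
$t \in [T] := \{1,\ldots,T\}$ the learner plays $\bw_t \in \cW$ and then
observes a convex loss $f_t$, with a subgradient $\bg_t$ at $\bw_t$. We
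abbreviate $a_t := \|\bg_t\|_*$. For $\bu \in \cW$ and $\cS \subseteq [T]$,
convexity bounds the robust regret by its linearization:
\[
  R_T(\bu,\cS) \leq \lR_T(\bu,\cS) := \sum_{t \in \cS} (\bw_t - \bu)^\top \bg_t.
\]
With empty maxima read as $0$, let
\[
  G(\cS) := \max_{t \in \cS} a_t,
  \qquad
  D(\bu,\cS) := \max_{t \,:\, a_t \leq 2G(\cS)} \|\bw_t - \bu\| \leq D.
\]

The learner always plays the current prediction of a base algorithm ALG. After
each round, a filter either passes the round on to ALG or discards it, in
which case the state of ALG is unchanged. We write $\cP \subseteq [T]$ for the
set of passed rounds.

\section{Robustness to Adversarial Outliers}\label{sec:adversarial}

\subsection{Upper Bound}

Fix an integer $k \geq 0$. Let $m_t$ be the $(k+1)$-th largest of
$a_1,\ldots,a_t$, counted with multiplicity, with $m_t = 0$ for $t \leq k$.
Equivalently, for every $x \geq 0$,
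\begin{equation}\label{eqn:count}
  m_t \leq x
  \quad\Longleftrightarrow\quad
  \text{at most $k$ of $a_1,\ldots,a_t$ exceed $x$.}
\end{equation}
The filter is shown in Algorithm~\ref{alg:topk}. \citet{vanErven2021} compute
$m_t$ as the minimum of a list of the $k+1$ largest norms, initialized with
zeros.

\begin{algorithm2e}[htb]
\caption{Top-$k$ Filter \citep{vanErven2021}}\label{alg:topk}
\For{$t = 1,2,\ldots$}{
  Observe $a_t = \|\bg_t\|_*$ and update $m_t$\;
  Pass round $t$ on to ALG if $a_t \leq 2m_t$, and discard it otherwise\;
}
\end{algorithm2e}

\begin{theorem}\label{thm:main}
  Run ALG behind Algorithm~\ref{alg:topk}. Assume that its linearized regret
  on the passed rounds is at most $B_T(G)$ whenever their gradient norms are
  at most $G$. Then, for every $\bu \in \cW$ and every $\cS \subseteq [T]$
  with $T - |\cS| \leq k$,
  \[
    \lR_T(\bu,\cS)
      \leq \lR_T(\bu,\cP) + 4k\, D(\bu,\cS)\, G(\cS)
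      \leq B_T\big(2G(\cS)\big) + 4k\, D(\bu,\cS)\, G(\cS).
  \]
\end{theorem}

The filter can err by passing an outlier or by discarding an inlier. Errors of
the first kind are few. For errors of the second kind we add up the lengths of
the intervals $[m_t,a_t)$.

\begin{proof}
  Write $G = G(\cS)$. Only outliers can have $a_t > G$, so \eqref{eqn:count}
  gives $m_t \leq G$ for all $t$. Hence $a_t \leq 2G$ on $\cP \cup \cS$. This
  yields $\lR_T(\bu,\cP) \leq B_T(2G)$ and, by H\"older's inequality,
  \[
    \lR_T(\bu,\cS) - \lR_T(\bu,\cP)
      \leq D(\bu,\cS)
      \Big(\sum_{t \in \cP \setminus \cS} a_t
         + \sum_{t \in \cS \setminus \cP} a_t\Big).
  \]
  The first sum has at most $k$ terms, so it is at most $2kG$.

  In the second sum $2m_t < a_t \leq G$, so the interval $I_t = [m_t,a_t)$
  lies in $[0,G)$ and has length at least $a_t/2$. No point $x$ belongs to
  more than $k$ of these intervals. Indeed, if $I_t$ is the last to contain
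  $x$, then $m_t \leq x$, and every $I_s$ containing $x$ has $s \leq t$ and
  $a_s > x$; by \eqref{eqn:count} there are at most $k$ such $s$. The total
  length of the intervals is therefore at most $kG$, so the second sum is also
  at most $2kG$.
\end{proof}

\subsubsection{Examples}

The overlap count makes no use of the factor $2$. Applied to all inliers with
$a_t > m_t$, it shows that
\begin{equation}\label{eqn:excess}
  \sum_{t \in \cS} \max\{a_t - m_t, 0\} \leq k\, G(\cS).
\end{equation}
As a first example, consider passing round $t$ when $a_t \leq c\, m_t$, for
some $c > 1$. Passed outliers then have $a_t \leq c\,G(\cS)$, and discarded
inliers have $a_t \leq \frac{c}{c-1}(a_t - m_t)$, so the same proof gives
\[
  \lR_T(\bu,\cS) \leq B_T\big(c\,G(\cS)\big) + \frac{c^2}{c-1}\, k D\, G(\cS).
\]
The last term is smallest at $c = 2$. As a second example, we can do without
slack altogether by shortening long gradients instead of discarding them.

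\begin{corollary}[Clipping]\label{cor:clip}
  In every round, give ALG the linear loss with gradient
  $\bar\bg_t = \min\{1, m_t/a_t\}\, \bg_t$, where $\bar\bg_t = 0$ if
  $a_t = 0$. Assume that its regret on these losses is at most $B_T(G)$
  whenever all $\|\bar\bg_t\|_* \leq G$. Then
  \[
    \lR_T(\bu,\cS) \leq B_T\big(G(\cS)\big) + 2k D\, G(\cS)
    \qquad \text{for all $\bu \in \cW$ and $\cS$ with $T - |\cS| \leq k$.}
  \]
\end{corollary}

\begin{proof}
  We have $\|\bar\bg_t\|_* \leq m_t \leq G(\cS)$ and
  $\|\bg_t - \bar\bg_t\|_* = \max\{a_t - m_t, 0\}$. In the decomposition
  \[
    \lR_T(\bu,\cS)
      = \sum_{t=1}^T (\bw_t - \bu)^\top \bar\bg_t
      - \sum_{t \notin \cS} (\bw_t - \bu)^\top \bar\bg_t
      + \sum_{t \in \cS} (\bw_t - \bu)^\top (\bg_t - \bar\bg_t),
  \]
  the first term is at most $B_T(G(\cS))$. The other two contribute at most
  $kD\,G(\cS)$ each, by $T - |\cS| \leq k$ and by \eqref{eqn:excess},
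  respectively.
\end{proof}

For $k=1$, this rule clips at the largest previous norm, as in
\citet{Cutkosky2019}.

\subsection{Lower Bound}

\citet{vanErven2021} showed that every learner must pay an overhead linear in
$k$. For Algorithm~\ref{alg:topk} we can also identify the constant in the
comparison between $\cS$ and $\cP$.

\begin{proposition}\label{prop:sharp}
  For every $k \geq 1$, the first inequality of Theorem~\ref{thm:main} becomes
  false if $4$ is replaced by a smaller constant, even when ALG is projected
  online gradient descent.
\end{proposition}

\begin{proof}
  Take $\cW = [0,1]$, $u = 0$, $w_1 = 1$ and linear losses. Fix $r > 2$ and an
  integer $n \geq 0$. The gradients are $k$ copies of each of
  $r^{-n}, \ldots, r^{-1}, 1$ in this order, then a single $-1$, and finally
  $k$ copies of $-2$. The last $k$ rounds are the outliers.

  When $g_t$ is positive, at most $k$ norms so far exceed $a_t/r$, so
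  $m_t \leq a_t/r$ and the round is discarded. When $g_t$ is negative,
  $m_t = 1$ and the round is passed. Since ALG sees only negative gradients,
  it stays at $w_t = 1$. Thus $D(u,\cS) = G(\cS) = 1$ and
  \[
    \lR_T(u,\cS) - \lR_T(u,\cP) = k \sum_{j=0}^n r^{-j} + 2k,
  \]
  which approaches $4k$ as $n \to \infty$ and $r \downarrow 2$.
\end{proof}

\section{Robustness for Quantiles}\label{sec:quantiles}

Now let the losses be linear with i.i.d.\ gradients. Fix $p \in (0,1)$, let
$G_p$ be the $p$-quantile of $a_t$, and assume as in \citet{vanErven2021} that
$\pr(a_t \leq G_p) = p$. The inliers are
$\cS = \{t \in [T] : a_t \leq G_p\}$. The learner knows $p$ and $T$, but not
$G_p$.

Their filter for this setting, with its confidence parameter tuned to
$T^{-2}$, passes round $t$ when
\begin{equation}\label{eqn:qfilter}
  a_t \leq \hat q_{t-1}(p - \epsilon_t),
  \qquad \text{where} \qquad
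  \epsilon_t = 2\sqrt{\frac{p(1-p)\ln T}{t}} + \frac{2\ln T}{3t}.
\end{equation}
We use the usual convention for the empirical quantile: $\hat q_n(\alpha)$ is
the $\lceil n\alpha \rceil$-th smallest of $a_1,\ldots,a_n$, and $-\infty$ if
$n\alpha \leq 0$.

\begin{theorem}\label{thm:quantile}
  Assume that ALG has regret at most $B_n(G)$ on every sequence of $n$
  gradients of dual norm at most $G$, where $B_n(G)$ is concave in
  $n \in [0,\infty)$. Then, behind the filter \eqref{eqn:qfilter},
  \[
    \ex\Big[\max_{\bu \in \cW} R_T(\bu,\cS)\Big]
      \leq B_{pT}(G_p)
      + D G_p \Big(4\sqrt{p(1-p)T\ln T} + 2(\ln T)^2 + 3\Big).
  \]
\end{theorem}

The original bound has $4\sqrt{2}$ and $13/3$ in place of the coefficients $4$
and $2$. Its proof uses concentration twice: once to keep the threshold below
$G_p$, and once to keep it above a lower population quantile. Only the first
use is needed. As long as no outlier is passed, the number of discarded
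inliers is $|\cS| - |\cP|$, and $\ex|\cP|$ can be bounded directly by
symmetry. The details are in Appendix~\ref{app:quantile}.

\section{Conclusion and Future Work}\label{sec:conclusion}

The adversarial robust regret bound comes down to one property of a running
order statistic: the intervals $[m_t,a_t)$ overlap at most $k$ deep.
Proposition~\ref{prop:sharp} shows that this accounts exactly for the
worst-case gap between the top-$k$ filter and its base algorithm. It is not a
minimax statement about the robust regret itself, and
Corollary~\ref{cor:clip} shows that other methods can have a smaller overhead.
We leave open the best constant for a learner that does not know $G(\cS)$.

\begin{thebibliography}{9}

\bibitem[Barik et~al.(2024)]{Barik2024}
A.~Barik, A.~Krishna, and V.~Y.~F. Tan.
\newblock {LEARN}: An invex loss for outlier oblivious robust online
  optimization.
\newblock arXiv:2408.06297, 2024.

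\bibitem[Boucheron et~al.(2013)]{Boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\newblock \emph{Concentration Inequalities: A Nonasymptotic Theory of
  Independence}.
\newblock Oxford University Press, 2013.

\bibitem[Cutkosky(2019)]{Cutkosky2019}
A.~Cutkosky.
\newblock Artificial constraints and {L}ipschitz hints for unconstrained online
  learning.
\newblock arXiv:1902.09013, 2019.

\bibitem[van Erven et~al.(2021)]{vanErven2021}
T.~van Erven, S.~Sachs, W.~M. Koolen, and W.~Kot{\l}owski.
\newblock Robust online convex optimization in the presence of outliers.
\newblock In \emph{Conference on Learning Theory}, PMLR 134, pages 4174--4194,
  2021. arXiv:2107.01881.

\bibitem[Vovk et~al.(2005)]{Vovk2005}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\newblock \emph{Algorithmic Learning in a Random World}.
\newblock Springer, 2005.

\bibitem[Zhang and Cutkosky(2025)]{ZhangCutkosky2025}
J.~Zhang and A.~Cutkosky.
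\newblock Unconstrained robust online convex optimization.
\newblock In \emph{International Conference on Machine Learning}, 2025.
  arXiv:2506.12781.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:quantile} from Section~\ref{sec:quantiles}}
\label{app:quantile}

We use Bernstein's inequality \citep[Theorem~2.10]{Boucheron2013} in the
following form: if $Z$ is binomial with parameters $t$ and $p$, then
\begin{equation}\label{eqn:bernstein}
  \pr\Big(Z \leq tp - \sqrt{2tp(1-p)x} - x/3\Big) \leq e^{-x}
  \qquad \text{for all $x \geq 0$.}
\end{equation}

\begin{proof}
  Let $N_t = |\{s < t : a_s < a_t\}|$ and $\rho_t = (t-1)(p - \epsilon_t)$.
  The filter passes round $t$ exactly when $N_t < \rho_t$.

  Suppose that $\rho_t > 0$. Each of the $\lceil \rho_t \rceil$ smallest
  values among $a_1,\ldots,a_t$, with ties broken arbitrarily, has fewer than
  $\rho_t$ of these values strictly below it. By symmetry, all $t$ indices are
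  equally likely to have the latter property, so
  \begin{equation}\label{eqn:rank}
    \pr(t \in \cP) \geq \rho_t/t \geq p - \epsilon_t - 1/t.
  \end{equation}
  This also holds, trivially, when $\rho_t \leq 0$.

  If round $t$ is a passed outlier, then $N_t$ counts every inlier in $[t]$,
  so $|\cS \cap [t]| \leq N_t < \rho_t \leq t(p - \epsilon_t)$, where the last
  step uses $\rho_t > 0$. By \eqref{eqn:bernstein} with $x = 2\ln T$, this has
  probability at most $T^{-2}$. A union bound gives
  $\pr(\cP \not\subseteq \cS) \leq 1/T$.

  Zero gradients produce zero regret, so $B_n(G_p) \geq 0$ at all integers
  $n \geq 0$. Being concave, it is therefore nondecreasing in $n$. If
  $\cP \subseteq \cS$, the robust regret is at most
  $B_{|\cP|}(G_p) + DG_p(|\cS| - |\cP|)$. Otherwise it is at most
  $DG_p|\cS|$. In both cases,
  \[
    \max_{\bu \in \cW} R_T(\bu,\cS)
      \leq B_{|\cS|}(G_p)
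      + DG_p \big(|\cS| - |\cP| + T\, \mathbf{1}\{\cP \not\subseteq \cS\}\big).
  \]
  Now take expectations. Since $\ex|\cS| = pT$, Jensen's inequality bounds the
  first term by $B_{pT}(G_p)$. By \eqref{eqn:rank}, the expression in
  parentheses has mean at most
  \begin{align*}
    \sum_{t=1}^T \Big(\epsilon_t + \frac{1}{t}\Big) + 1
      &\leq 4\sqrt{p(1-p)T\ln T} + \Big(\frac{2}{3}\ln T + 1\Big)(\ln T + 1) + 1\\
      &\leq 4\sqrt{p(1-p)T\ln T} + 2(\ln T)^2 + 3.
  \end{align*}
  Here we used $\sum_{t \leq T} t^{-1/2} \leq 2\sqrt{T}$, then
  $\sum_{t \leq T} t^{-1} \leq \ln T + 1$, and finally $5y \leq 4y^2 + 3$ with
  $y = \ln T$.
\end{proof}

\end{document}
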